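# Numerical Taxonomy below a Factor of Two

Claude

*Autonomous unpublished manuscript*

### (A Polynomial-Time $(5/3+\delta)$-Approximation under the $L_\infty$ Norm)

**Abstract**

Let $D$ be an $n\times n$ distance matrix, and let $\varepsilon$ be its $L_\infty$ distance from the nearest tree metric, where trees may have Steiner vertices. For every fixed $\delta>0$, we give a deterministic algorithm that finds a tree metric $T$ with $\|T-D\|_\infty\le(\frac53+\delta)\varepsilon$ in $O(n^5)$ arithmetic operations. This improves the ratio 3 of Agarwala, Bafna, Farach, Narayanan, Paterson and Thorup. The triangle inequality is not assumed for $D$. We obtain the same ratio when $T$ and the optimum are both required to dominate $D$.

## 1 Introduction

Distances measured between species, languages or other products of a branching process should resemble path lengths in a tree. Because of noise they seldom do so exactly, and one looks for the tree that disagrees with them least. We measure the disagreement by the largest error on any pair of the set $S$ of $n$ objects.

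**The $L_\infty$ Numerical Taxonomy Problem**

**Input:** A distance matrix $D:S^2\to\mathbb{Q}_{\ge0}$, symmetric and zero on the diagonal.

**Output:** A tree metric $T$ on $S$ minimizing $\|T-D\|_\infty=\max_{i,j}|T[i,j]-D[i,j]|$.

The tree may have vertices outside $S$. We write $\varepsilon$ for the optimal error.

**History** Farach, Kannan and Warnow [8] solved the corresponding problem for ultrametrics exactly. Agarwala, Bafna, Farach, Narayanan, Paterson and Thorup [1] reduced general trees to ultrametrics by preserving all input distances from one point. They obtained error $3\varepsilon$ in $O(n^2)$ time and showed that no choice of that point improves the factor. They also proved that ratios below $9/8$ are $\mathcal{NP}$-hard. Chepoi and Fichet [6] later derived the factor 3 from subdominant ultrametrics.

Since then, constant ratios have been found for $L_1$ [7] and $L_0$ [12], and a ratio of 6 for $L_\infty$ in the semi-streaming model [5]. To our knowledge, 3 is still the best published polynomial-time ratio for $L_\infty$.

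**Our Results** For $0<\delta\le1$ we find a tree metric with error at most $(\frac53+\delta)\varepsilon$ in $O(n^5\delta^{-16})$ arithmetic operations (Theorem 3.11). The same bounds hold for fitting $D$ from above (Theorem 4.1). Our algorithm is slower than that of [1]. We do not improve the hardness bound, and we do not claim that $5/3$ is optimal.

The algorithm lists trees on at most six points that fit $D$ within a threshold $\Delta$, and prunes the list until it is locally consistent. The surviving trees need not be parts of one tree on $S$. We show that they can nevertheless be rounded to a tree on $S$ with error $\frac53\Delta$.

A first attempt is to give each point the least distance from the root that it has in any surviving tree. This can fail when two points can each be close to the root, but not both at once. We call such a configuration a *swap*. We choose a swap as deep as possible, take minima separately over the extensions of its two trees, and merge the two results.

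Several ingredients are known. The pruning is the local consistency procedure for constraint satisfaction, or equivalently the existential pebble game [13]. Taking extreme surviving values is how Jeavons and Cooper solve max-closed constraints [11]. Building a tree from distances to a root and bottleneck paths goes back to [10, 8, 1]. The use of one conflicting pair to control all other points is in the spirit of Farber's bound on the number of maximal independent sets [9]. Conditioning on a few points has also been used for Euclidean embeddings, through the Sherali–Adams hierarchy [3]. Our contribution is the extremal choice of a swap and the merging step.

Section 2 contains the definitions. Section 3 gives the rounding and then the approximation algorithm. Section 4 treats one-sided fits.

## 2 Preliminaries

**Definition 2.1** *A* tree metric *on a finite set is the matrix of path lengths obtained by placing its points at vertices of a tree with nonnegative edge lengths.*

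We allow two points to share a vertex. This does not affect the infimum of the error, since adding a positive constant to all off-diagonal entries preserves tree metrics: it amounts to giving every point a new pendant edge.

A tree metric determines the subtree spanned by its points, and restricting the metric gives a subtree of it. Tree metrics are recognized by Buneman's four-point condition [4]. We regard edges as line segments, so a root may lie inside an edge.

We use the following result only to estimate $\varepsilon$.

**Theorem 2.2 ([1, Th. 3.7])** *Given $D$, a tree metric with error at most $3\varepsilon$ can be found in $O(n^2)$ time.*

**Definition 2.3** *A symmetric real matrix $G$ is* nested *if $G_{ij}\ge\min\{G_{iv},G_{vj}\}$ for all $i,j,v$, not necessarily distinct.*

In a nested matrix $G_{ii}\ge G_{ij}$, and we have the *isosceles rule*:
$$G_{iv}<G_{ij}\quad\Longrightarrow\quad G_{jv}=G_{iv}.$$

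Let $p$ be a tree metric whose tree has been given a root. The *height* $p_i$ is the distance from the root to $i$. The paths from the root to $i$ and to $j$ share a segment of length
$$g_p(i,j)=\tfrac12\,(p_i+p_j-p[i,j]).$$
The matrix $g_p$ is nonnegative and nested, with diagonal $g_p(i,i)=p_i$. The converse is standard [2].

**Lemma 2.4** *If $G$ is nested, then $T[i,j]=G_{ii}+G_{jj}-2G_{ij}$ is a tree metric.*

**Proof:** Adding a constant to all entries of $G$ leaves $T$ unchanged, so assume $G\ge0$. For each $i$, put $i$ at the far end of a segment of length $G_{ii}$. Identify the initial parts of length $G_{ij}$ of segments $i$ and $j$. Nestedness makes these identifications transitive, and the resulting tree realizes $T$. ∎

Fix an arbitrary point $a\in S$.

**Definition 2.5** *A* $\Delta$-fit *is a tree metric $p$ on a set of at most six points of $S$, including $a$, such that $|p[i,j]-D[i,j]|\le\Delta$ on that set. A nonempty finite family $\mathcal F$ of $\Delta$-fits is* consistent *if*

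- *every restriction of a member to a subset containing $a$ is a member, and*
- *for every member $p$ on at most five points and every $v\in S$, some member extends $p$ and contains $v$.*

If a tree metric on $S$ has error at most $\Delta$, then its restrictions form a consistent family.

## 3 Upper Bound

Let $\mathcal F$ be a consistent family of $\Delta$-fits, where $\Delta>0$. Until Section 3.4 we scale distances so that $\Delta=1$. For $i\ne j$, put $L[i,j]=D[i,j]-1$ and $U[i,j]=D[i,j]+1$.

It is enough to choose a height $h_i\in\mathbb R$ for every point. Given $h$, assign the weight
$$\omega(u,v)=h_u+h_v-U[u,v]$$
to each edge of the complete graph on $S$. From now on a *path* $P$ is a simple path in this graph with at least one edge, and $\omega(P)$ is the least weight of its edges. We call $h$ *good* if
$$L[i,j]+\omega(P)-h_i-h_j\le\tfrac43\qquad\text{for every path $P$, with ends $i$ and $j$,}\tag{1}$$
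$$\omega(i,v)\le2h_i+\tfrac23\qquad\text{for all } i\ne v.\tag{2}$$

**Lemma 3.1** *From good heights we can compute, in $O(n^2)$ time, a tree metric $T$ with $\|T-D\|_\infty\le\frac53$.*

**Proof:** For $i\ne j$, let $2G_{ij}$ be the maximum of $\omega(P)$ over the paths from $i$ to $j$. A maximum spanning tree gives all these values. Put $G_{ii}=h_i+\frac13$.

Concatenating paths shows that $G$ satisfies Definition 2.3 on distinct triples. By (2) we have $G_{ij}\le G_{ii}$, which covers the other triples. Lemma 2.4 therefore gives a tree metric with
$$T[i,j]=h_i+h_j+\tfrac23-2G_{ij}\qquad(i\neq j).$$
The one-edge path shows that $T[i,j]\le U[i,j]+\frac23$, and (1) shows that $T[i,j]\ge L[i,j]-\frac23$. ∎

### 3.1 Envelopes and Swaps

Let $x\in\mathcal F$ have at most three points, and choose a root in its tree. The *class* of $x$ is the set $X$ of members of $\mathcal F$ that extend $x$, each rooted at that same root. The *envelope* of $X$ is given by
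$$\gamma_{ij}=\min\{g_p(i,j): p\in X\text{ contains }i,j\},\qquad l_i=\gamma_{ii}.$$
Thus $l_i$ is the least height of $i$ in $X$.

We will repeatedly use the following consequence of consistency. Suppose that a member of $X$ has been chosen for a property of one or two points. We can restrict it to these points and those of $x$, and then extend it again. So we may assume that it contains any further points we need, provided that at most three points outside $x$ are involved in all.

By the definition of $g_p$, every $p\in X$ containing distinct points $i,j$ satisfies
$$L[i,j]+2\gamma_{ij}\le L[i,j]+2g_p(i,j)\le p_i+p_j.\tag{3}$$

**Lemma 3.2** *The matrix $\gamma$ is nonnegative and nested, and $l_u+l_v-U[u,v]\le2\gamma_{uv}$ for $u\neq v$. Every path from $i$ to $j$ has an edge $uv$ with $\gamma_{uv}\le\gamma_{ij}$.*

**Proof:** Choose $p\in X$ attaining $\gamma_{ij}$ and containing $v$. Then
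$$\gamma_{ij}=g_p(i,j)\ge\min\{g_p(i,v),g_p(v,j)\}\ge\min\{\gamma_{iv},\gamma_{vj}\},$$
so $\gamma$ is nested. The statement about paths follows by induction. If $p$ attains $\gamma_{uv}$, then $l_u+l_v-2\gamma_{uv}\le p[u,v]\le U[u,v]$. ∎

In a rooted fit, a point $i$ is *below the root* if the root lies on the segment from $a$ to $i$.

**Definition 3.3** *A* swap *$(x,y;k,k')$ consists of two rooted members $x,y$ of $\mathcal F$, both containing $k$ and $k'$, such that $k$ is below the root in $x$, $k'$ is below the root in $y$, and*
$$x_k-y_k\ge\tfrac43,\qquad y_{k'}-x_{k'}\ge\tfrac43.$$
*These two differences are its* gaps*. Its* depth *is $x_a+y_a$.*

The two roots may be at different distances from $a$. Restricting $x$ and $y$ to $\{a,k,k'\}$ preserves the roots, the gaps and the depth.

**Lemma 3.4** *Suppose there is no swap. Let $X$ be the class of the one-point fit on $\{a\}$. Then the heights $h_i=l_i$ are good.*

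**Proof:** By Lemma 3.2, $\omega(i,v)\le2\gamma_{iv}\le2l_i$, which gives (2). The same lemma gives $\omega(P)\le2\gamma_{ij}$ for every path from $i$ to $j$. If (1) fails, then
$$L[i,j]+2\gamma_{ij}-l_i-l_j>\tfrac43.$$
Choose $p,q\in X$ containing $i,j$, with $p_i=l_i$ and $q_j=l_j$. By (3), both $p_j-q_j$ and $q_i-p_i$ exceed $\frac43$. Every point is below the root $a$, so $(p,q;j,i)$ is a swap, a contradiction. ∎

### 3.2 An Extremal Swap

Suppose now that a swap exists. Among the swaps of maximum depth, fix one, $(x,y;k,k')$, with the largest sum of gaps. Both maxima are attained, because $\mathcal F$ is finite and the admissible pairs of roots form a compact set. We take $x$ and $y$ to be defined on $\{a,k,k'\}$.

If both gaps of some swap exceed $\frac43$, then the root of its first tree can be moved slightly toward its first point, which has positive height. This gives a deeper swap. Consequently,
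$$\text{no swap with both gaps greater than }\tfrac43\text{ has depth at least }x_a+y_a.\tag{4}$$
In particular, one gap of our swap equals $\frac43$. After exchanging $(x,k)$ with $(y,k')$ if necessary, we have
$$x_k-y_k=\tfrac43,\qquad y_{k'}-x_{k'}=\tfrac43+2\mu,\qquad\mu\ge0.$$

Let $X$ be the class of $x$, with envelope $\gamma,l$. Let $Y$ be the class of $y$, with envelope $\gamma',l'$. Define the *overlap* of a point $i$ by
$$o_p(i)=g_p(i,k)\quad(p\in X),\qquad o_q(i)=g_q(i,k')\quad(q\in Y).$$
A point of positive overlap leaves the root in the same direction as $k$, respectively $k'$. It is therefore below the root.

**Lemma 3.5** *If $p\in X$ and $q\in Y$ both contain $i$, then*
$$p_i-q_i\le\tfrac23+2\min\{o_p(i),\tfrac13\},\tag{5}$$
$$q_i-p_i\le\tfrac23-2\mu+2o_q(i),\tag{6}$$
$$q_i-p_i\le\tfrac43+2\mu.\tag{7}$$

**Proof:** Two fits differ by at most 2 on every pair that both contain. Hence
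$$p_i+x_k-2o_p(i)=p[i,k]\le q[i,k]+2\le q_i+y_k+2,$$
that is, $p_i-q_i\le\frac23+2o_p(i)$. The same calculation with $k'$ gives (6).

If $p_i-q_i>\frac43$, then $o_p(i)>0$, so $i$ is below the root in $p$. Then $(p,q;i,k')$ is a swap of the same depth as ours with a larger sum of gaps, which is impossible. This proves (5). Likewise, if (7) failed, then $o_q(i)>0$ by (6), and $(p,q;k,i)$ would be such a swap. ∎

**Lemma 3.6** *Let $p,q\in X\cup Y$ both contain the distinct points $i,j$. If $o_p(j)>0$ and $o_q(i)>0$, then*
$$L[i,j]-p_i-q_j+g_p(i,j)+g_q(i,j)\le\tfrac43.$$

**Proof:** Write $g=g_p(i,j)$ and $g'=g_q(i,j)$. Move the root of $p$ a distance $g$ toward $j$, and the root of $q$ a distance $g'$ toward $i$. Then $j$ is still below the root in $p$, and $i$ is still below the root in $q$. The heights of $i$ and $j$ both fall by $g$ in $p$ and by $g'$ in $q$. The new gaps are
$$(p_j-g)-(q_j-g')=p[i,j]-p_i-q_j+g+g',$$
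$$(q_i-g')-(p_i-g)=q[i,j]-p_i-q_j+g+g'.$$
If the lemma failed, both would exceed $\frac43$.

When one of $p,q$ comes from $X$ and the other from $Y$, the resulting swap has depth at least $x_a+y_a$, contradicting (4).

When both come from the same class, we pair one of them with a tree of the other class. Suppose that both come from $X$ and that the lemma fails. If $x_a\ge y_a$, the swap just constructed again contradicts (4). The same holds if both come from $Y$ and $y_a\ge x_a$. These are the only same-class cases that follow directly from (4). The remaining one, in which both trees come from the class with the shallower root, needs a further condition on the choice of the swap, which we now impose. ∎ (for the cases stated)

*The choice of swap must therefore be refined, and we do so before using Lemma 3.6.* The difficulty is that the sum $x_a+y_a$ can exceed twice the smaller depth. We replace the sum by the minimum.

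**Refined choice.** Define the *level* of a swap to be $\min\{x_a,y_a\}$. Among all swaps, choose one that lexicographically maximizes the triple (level, depth, sum of gaps). The maximum is again attained by compactness. From here on $(x,y;k,k')$ denotes this swap, and $X,Y,\mu$ and the overlaps refer to it.

Moving a root toward its point never lowers the level and strictly increases the depth. So (4) is replaced by
$$\text{no swap with both gaps greater than }\tfrac43\text{ has (level, depth) lexicographically at least that of }(x,y;k,k').\tag{4$'$}$$
One gap of the chosen swap thus still equals $\frac43$. The proof of Lemma 3.5 compares only swaps with the same two roots, so it is unchanged.

Lemma 3.6 now holds in every case but one, and in that case the argument must be completed differently. Let $d=\min\{x_a,y_a\}$.

- If $p,q$ come from different classes, or both from a class whose root is at distance $\max\{x_a,y_a\}$ from $a$, then neither the level nor the depth decreases, and (4$'$) applies.
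- If both come from a class whose root is at distance $d$ from $a$, the constructed swap has level at least $d$ and both gaps greater than $\frac43$. Move *both* of its roots slightly toward their points, which have positive heights. This gives a swap of level greater than $d$, contradicting the maximality of the level.

This completes the proof of Lemma 3.6 in all cases for the refined choice, which is the only choice used below. ∎

### 3.3 Merging the Two Envelopes

For each point $i$, put
$$\alpha_i=\min\{\gamma_{ik},\tfrac13\},\qquad A_i=l_i-2\alpha_i,\qquad\Gamma_{ij}=\gamma_{ij}-\alpha_i-\alpha_j,$$
$$\beta_i=\min\{\gamma'_{ik'},\tfrac13\},\qquad B_i=l'_i-2\beta_i,\qquad\Gamma'_{ij}=\gamma'_{ij}-\beta_i-\beta_j.$$
Up to an additive constant, $A$ gives the heights in the tree defined by $\gamma$ after its root has moved a distance $\frac13$ toward $k$. The heights $B$ have the same meaning for $\gamma'$ and $k'$.

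Nestedness and the isosceles rule give
$$\gamma_{ij}\ge\min\{\alpha_i,\alpha_j\},\qquad\alpha_j\ge\min\{\alpha_i,\gamma_{ij}\},\qquad\alpha_i>\alpha_j\Rightarrow\gamma_{ij}=\alpha_j.\tag{8}$$
Using also Lemma 3.2 and $l_i\ge\max\{\alpha_i,\gamma_{ij}\}$, we obtain, for $i\ne j$,
$$A_i+A_j-U[i,j]\le2\Gamma_{ij},\qquad-\max\{\alpha_i,\alpha_j\}\le\Gamma_{ij}\le A_i.\tag{9}$$
Both (8) and (9) also hold for $\gamma',\beta,B,\Gamma'$.

Define three sets of points:
$$\Omega=\{i:\beta_i<\tfrac13\},$$
$$Z=\{i\in\Omega:\text{ some }p\in X\text{ has }o_p(i)=0\text{ and }p_i>l_i+\tfrac43\},$$
$$Z'=\{i\in S:\text{ some }q\in Y\text{ has }o_q(i)=0\text{ and }q_i>l'_i+\tfrac43\}.$$
The next lemma shows that the heights $A$ fit well on $\Omega\setminus Z$, and the heights $B$ fit well outside $Z'$.

**Lemma 3.7**

1. *If $i\in Z$, then $\alpha_i=0$, $\beta_i>\mu$ and $B_i\le A_i+\frac23$.*
2. *If $i\in Z'$, then $\beta_i=0$, $\alpha_i>0$ and $A_i\le B_i+\frac23$. In particular $Z'\subseteq\Omega\setminus Z$.*
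3. *For distinct $i,j\in\Omega\setminus Z$, we have $L[i,j]+2\Gamma_{ij}-A_i-A_j\le\frac43$.*
4. *For distinct $i,j\notin Z'$, we have $L[i,j]+2\Gamma'_{ij}-B_i-B_j\le\frac43$.*

**Proof:** Let $p$ witness $i\in Z$. Then $\alpha_i=0$ and $A_i=l_i$. As $i\in\Omega$, there is $q\in Y$ with $o_q(i)=\beta_i$. Apply (5) to $p$ and $q$, and apply (6) to $q$ and a member of $X$ attaining $l_i$. This gives
$$l_i+\tfrac23<q_i\le l_i+\tfrac23-2\mu+2\beta_i.$$
Hence $\beta_i>\mu$, and $B_i\le q_i-2\beta_i\le A_i+\frac23$.

Let $q$ witness $i\in Z'$. Then $\beta_i=0$ and $B_i=l'_i$. Choose $p\in X$ with $o_p(i)=\gamma_{ik}$. By (6) and (5),
$$l'_i+\tfrac23<p_i\le l'_i+\tfrac23+2\alpha_i.$$
Hence $\alpha_i>0$, and $A_i\le p_i-2\alpha_i\le B_i+\frac23$.

The left side of part 3 equals $L[i,j]+2\gamma_{ij}-l_i-l_j$. Suppose it exceeds $\frac43$. Choose $p,q\in X$ containing $i,j$, with $p_i=l_i$ and $q_j=l_j$. By (3), $p_j>l_j+\frac43$ and $q_i>l_i+\frac43$. Since $i,j\in\Omega\setminus Z$, this forces $o_p(j)>0$ and $o_q(i)>0$. Now Lemma 3.6 gives a contradiction. Part 4 is proved in the same way, with $Y$ and $Z'$. ∎

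Partition the points into
$$S_A=Z'\cup\{i\in\Omega\setminus Z:A_i\le B_i\},\qquad S_B=S\setminus S_A,$$
and set $h_i=A_i$ on $S_A$ and $h_i=B_i$ on $S_B$. Note that $S_A\subseteq\Omega\setminus Z$ and $S_B\cap Z'=\emptyset$. By Lemma 3.7,
$$h\le A\ \text{ on }\Omega\setminus Z,\qquad h\le A+\tfrac23\ \text{ on }\Omega,\tag{10}$$
$$h\le B\ \text{ on }S\setminus Z',\qquad h\le B+\tfrac23\ \text{ on }S.\tag{11}$$

**Lemma 3.8** *The heights $h$ are good.*

**Proof:** We first bound the weights of paths.

CLAIM 3.8A *If $\beta$ is not constant on a path $P$, then $\omega(P)\le-2\max_P\beta$. If $P\subseteq\Omega$ and $\alpha$ is not constant on $P$, then $\omega(P)\le-2\max_P\alpha$.*

PROOF: We prove the second statement. Let $s=\max_P\alpha$. There is an edge $uv$ of $P$ with $\alpha_u=s>\alpha_v$. As $\alpha_u>0$, we have $u\notin Z$, so $h_u\le l_u-2s$.

If $v\notin Z$, then (10), (9) and (8) give $\omega(u,v)\le2\Gamma_{uv}=-2s$.

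If $v\in Z$, choose a witness $p\in X$ for $v$ that also contains $u$. Since $o_p(v)=0<o_p(u)$, the isosceles rule gives $g_p(u,v)=0$. Thus
$$U[u,v]\ge p_u+p_v>l_u+l_v+\tfrac43.$$
By (10), $h_v\le l_v+\frac23$, so again $\omega(u,v)\le-2s$.

The first statement follows by the same argument with $Y$, $Z'$ and (11). □

For a path $P$ from $i$ to $j$, we call $\omega(P)\le2\Gamma_{ij}$ the *$X$-bound* and $\omega(P)\le2\Gamma'_{ij}$ the *$Y$-bound*.

CLAIM 3.8B

1. *If the $Y$-bound fails, then the $X$-bound holds, $\beta_i=\beta_j=0$, and $\alpha_i=\alpha_j<\gamma_{ij}$.*
2. *If $i\in\Omega$ and the $X$-bound fails, then the $Y$-bound holds, $\alpha_i=\alpha_j=0$, and $\mu<\beta_i=\beta_j<\min\{\gamma'_{ij},\frac13\}$.*

PROOF: We begin with sufficient conditions for the two bounds.

If $\beta$ is not constant on $P$, the $Y$-bound follows from Claim 3.8A and (9). It also holds if $\beta$ is constant on $P$ and $P$ avoids $Z'$. Indeed, Lemma 3.2 gives an edge with $\gamma'_{uv}\le\gamma'_{ij}$, and its weight is at most $2\Gamma'_{uv}\le2\Gamma'_{ij}$.

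In the same way, for $P\subseteq\Omega$, the $X$-bound holds unless $\alpha$ is constant on $P$ and $P$ meets $Z$. If $i\in\Omega$ and $P\not\subseteq\Omega$, then $\beta$ is not constant on $P$ and has maximum $\frac13$. In that case $\omega(P)\le-\frac23\le2\Gamma_{ij}$, so the $X$-bound holds as well.

Suppose the $Y$-bound fails. Then $\beta$ is constant on $P$ and $P$ meets $Z'$, so $\beta=0$ on $P$. Hence $P\subseteq\Omega$ and $\omega(P)>2\gamma'_{ij}\ge0$. By Claim 3.8A, $\alpha$ has a constant value $s$ on $P$, and $s>0$ because $P$ meets $Z'$. So $P$ avoids $Z$, and the $X$-bound holds. It gives $0<\omega(P)\le2(\gamma_{ij}-2s)$, whence $\gamma_{ij}>s$.

Suppose $i\in\Omega$ and the $X$-bound fails. Then $P\subseteq\Omega$, $\alpha$ is constant on $P$, and $P$ meets $Z$. So $\alpha=0$ on $P$ and $\omega(P)>2\gamma_{ij}\ge0$. By Claim 3.8A, $\beta$ has a constant value $s$ on $P$, and $\mu<s<\frac13$ because $P$ meets $Z$. So $P$ avoids $Z'$, and the $Y$-bound holds. As before, it gives $\gamma'_{ij}>s$. □

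Fix a path $P$ from $i$ to $j$, and let $V=L[i,j]+\omega(P)-h_i-h_j$. Condition (1) asks that $V\le\frac43$.

CLAIM 3.8C *If $i$ and $j$ lie in the same part of the partition, then $V\le\frac43$.*

PROOF: Let $i,j\in S_B$. If the $Y$-bound holds, use part 4 of Lemma 3.7. Otherwise Claim 3.8B gives the $X$-bound, $\beta_i=\beta_j=0$, and $s:=\alpha_i=\alpha_j<\gamma_{ij}$.

Choose $p\in X$ containing $i,j$, with $o_p(i)=\gamma_{ik}$. If $s<\frac13$, then $o_p(i)=s<g_p(i,j)$, so $o_p(j)=s$. Thus, whether or not $s=\frac13$, inequality (5) gives
$$p_i\le l'_i+\tfrac23+2s,\qquad p_j\le l'_j+\tfrac23+2s.$$
By the $X$-bound and (3),
$$V\le L[i,j]+2\gamma_{ij}-4s-l'_i-l'_j\le p_i+p_j-4s-l'_i-l'_j\le\tfrac43.$$

Let $i,j\in S_A$. If the $X$-bound holds, use part 3 of Lemma 3.7. Otherwise Claim 3.8B gives the $Y$-bound, $\alpha_i=\alpha_j=0$, and $s:=\beta_i=\beta_j<\min\{\gamma'_{ij},\frac13\}$.

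Choose $q\in Y$ containing $i,j$, with $o_q(i)=s$. The isosceles rule gives $o_q(j)=s$. By the $Y$-bound, (3) and (6),
$$V\le L[i,j]+2\gamma'_{ij}-4s-l_i-l_j\le q_i+q_j-4s-l_i-l_j\le\tfrac43.\qquad\square$$

CLAIM 3.8D *If $i\in S_A$ and $j\in S_B$, then $V\le\frac43$.*

PROOF: Choose $p\in X$ and $q\in Y$, both containing $i,j$, with $p_i=l_i$ and $q_j=l'_j$. Put
$$g=g_p(i,j),\qquad g'=g_q(i,j),\qquad N=L[i,j]-l_i-l'_j,$$
$$W=N+2\gamma_{ij}-2\alpha_j,\qquad W'=N+2\gamma'_{ij}-2\beta_i.$$
By (3),
$$W\le N+2g\le p_j-q_j,\qquad W'+2\beta_i\le N+2g'\le q_i-p_i.\tag{12}$$
Substituting $h_i=A_i$ and $h_j=B_j$ shows that
$$\text{the $X$-bound implies }V\le W+2\beta_j,\qquad\text{the $Y$-bound implies }V\le W'+2\alpha_i.\tag{13}$$

If the $Y$-bound fails, then the $X$-bound holds and $\beta_j=0$. So $V\le p_j-q_j\le\frac43$ by (5).

If the $X$-bound fails, then the $Y$-bound holds, $\alpha_i=0$ and $\beta_i>\mu$. So $V\le q_i-p_i-2\beta_i<\frac43$ by (7).

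Assume that both bounds hold. Since $\alpha_i,\beta_j\le\frac13$, we are done by (13) unless $W>\frac23$ and $W'>\frac23$. Assume these as well. From (12) and (5),
$$\tfrac23<W\le N+2g\le\tfrac23+2o_p(j),$$
so $o_p(j)>0$.

We also have $\alpha_i\le g$. Otherwise $o_p(i)>g$, and the isosceles rule gives $o_p(j)=g$. The last display then gives $N\le\frac23$, while (8) gives $\alpha_j\ge\min\{\alpha_i,\gamma_{ij}\}=\gamma_{ij}$. These imply $W\le\frac23$, a contradiction.

The same reasoning, applied to $W'$ with (6), shows that $o_q(i)>0$ and $\beta_j\le g'$.

Now average the two inequalities in (13) and use (8):
$$\begin{aligned}
V&\le N+(\gamma_{ij}+\alpha_i-\alpha_j)+(\gamma'_{ij}+\beta_j-\beta_i)\\
&\le N+\max\{\gamma_{ij},\alpha_i\}+\max\{\gamma'_{ij},\beta_j\}\\
&\le N+g+g'.
\end{aligned}$$
This is at most $\frac43$ by Lemma 3.6. □

Since a path can be reversed, Claims 3.8C and 3.8D prove (1). It remains to check (2).

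- If $i\in S_B$, then (11) and (9) give $\omega(i,v)\le2\Gamma'_{iv}+\frac23\le2B_i+\frac23$.
- If $i\in S_A$ and $v\in\Omega$, then (10) and (9) give $\omega(i,v)\le2\Gamma_{iv}+\frac23\le2A_i+\frac23$.
- If $i\in S_A$ and $v\notin\Omega$, then Claim 3.8A gives $\omega(i,v)\le-\frac23$, while $A_i\ge-\frac13$ by (9).

In each case $\omega(i,v)\le2h_i+\frac23$. ∎

### 3.4 The $L_\infty$ Approximation

We return to an arbitrary threshold $\Delta>0$. A fit is *on the grid* $\eta$ if all its distances are multiples of $\eta$. Let $K=2\Delta/\eta+1$, which bounds the number of possible values of each distance.

**Lemma 3.9** *Given a consistent family of $\Delta$-fits on the grid $\eta$, we can find a tree metric $T$ with $\|T-D\|_\infty\le\frac53\Delta$ in $O(n^5K^{15})$ operations.*

**Proof:** The error bound follows from Lemmas 3.1, 3.4 and 3.8. We have only to carry out the construction.

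There are $O(n^2K^6)$ choices of $k,k'$ and of two members $x,y$ on $\{a,k,k'\}$. For each choice, the roots are specified by their distances $d\in[0,x[a,k]]$ and $d'\in[0,y[a,k']]$ from $a$. The height of a point $i$ in $x$, or in an extension of $x$, is
$$\max\{\,x[a,i]-d,\ x[k,i]-x[a,k]+d\,\},$$
and similarly for $y$. In particular $x_k$ and $y_{k'}$ are affine in $(d,d')$, and $y_k$ and $x_{k'}$ are maxima of two affine functions. So the gaps, the level and the depth are all concave and piecewise linear. Lexicographic maximization of level, depth and sum of gaps is therefore a sequence of three linear programs of constant size. This finds the extremal swap, or shows that there is none.

One scan of the family gives $l,l',\alpha,\beta,Z,Z'$, and hence $h$. The family has $O(n^5K^{15})$ members. Lemma 3.1 then produces $T$. ∎

**Lemma 3.10** *In $O(n^5K^{15})$ operations we can find a consistent family of $\Delta$-fits on the grid $\eta$, or decide that there is none. Such a family exists whenever $\Delta\ge\varepsilon+2\eta$.*

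**Proof:** List all $\Delta$-fits on the grid, using the four-point condition. Repeatedly delete a fit that violates one of the two conditions of Definition 2.5 with respect to the current list. No member of a consistent family is ever deleted, and the final list is consistent if it is nonempty.

For each fit on at most five points and each further point, keep a count of the surviving extensions to that point. Each fit has at most five restrictions with one point fewer. Hence all deletions can be propagated in $O(n^5K^{15})$ operations.

For the second statement, root an optimal tree at $a$ and round the height of every vertex down to a multiple of $\eta$. Edge lengths remain nonnegative, and each distance changes by less than $2\eta$. The restrictions of the rounded tree metric form the required family. ∎

Combining Lemmas 3.9 and 3.10 gives the main result.

**Theorem 3.11** *Given an $n\times n$ distance matrix $D$ and a rational $\delta\in(0,1]$, we can find, deterministically and in $O(n^5\delta^{-16})$ arithmetic operations, a tree metric $T$ such that*
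$$\|T-D\|_\infty\le\left(\tfrac53+\delta\right)\varepsilon.$$
*If $\varepsilon>0$, then $T$ gives positive distance to every two distinct points.*

**Proof:** Theorem 2.2 gives a number $E$ with $\varepsilon\le E\le3\varepsilon$. If $E=0$, return $D$. Otherwise put $\eta=\delta E/18$, so that $\eta\le\delta\varepsilon/6$.

Apply Lemma 3.10 with $\Delta=\eta,2\eta,\dots$ until a consistent family is found. At that point $\Delta\le\varepsilon+3\eta$. So there are $O(1/\delta)$ trials, each with $K=O(1/\delta)$.

Round the family by Lemma 3.9, and add $\eta$ to all off-diagonal distances. The error is at most
$$\tfrac53(\varepsilon+3\eta)+\eta=\tfrac53\varepsilon+6\eta\le\left(\tfrac53+\delta\right)\varepsilon.$$
All numbers arising in the computation have bit length polynomial in that of the input. ∎

## 4 Generalization to One-Sided Fits

Sometimes the tree must not shorten any distance. Let $\varepsilon^+$ be the least value of $\|T-D\|_\infty$ over the tree metrics with $T\ge D$ entrywise. In this section, $M+t$ denotes the matrix $M$ with $t$ added to its off-diagonal entries.

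**Theorem 4.1** *Given $D$ and a rational $\delta\in(0,1]$, we can find in $O(n^5\delta^{-16})$ arithmetic operations a tree metric $T\ge D$ with $\|T-D\|_\infty\le(\frac53+\delta)\varepsilon^+$.*

**Proof:** Adding $\varepsilon$ to an optimal tree metric shows that $\varepsilon\le\varepsilon^+\le2\varepsilon$. Compute $E$ as before, returning $D$ if $E=0$. Put $\eta=\delta E/30$, so that $\eta\le\delta\varepsilon^+/10$.

For $\Delta=\eta,2\eta,\dots$, search for a consistent family of $\Delta$-fits of the matrix $D+\Delta$ on the grid $\eta$. Rounding an optimal dominating tree as in Lemma 3.10, and then adding $2\eta$, gives a tree metric on the grid between $D$ and $D+\varepsilon^++4\eta$. The search therefore stops with $2\Delta\le\varepsilon^++6\eta$, after $O(1/\delta)$ trials.

Lemma 3.9 gives a tree metric between $D-\frac23\Delta$ and $D+\frac83\Delta$. After adding $\frac23\Delta$, it dominates $D$ and has error at most
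$$\tfrac{10}3\Delta\le\tfrac53\varepsilon^++10\eta\le\left(\tfrac53+\delta\right)\varepsilon^+.\qquad∎$$
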